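# Where Class Collapse Ends in Weighted Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of an InfoNCE loss depend only on labels, samples with equal labels are expected to share one optimal representation. Vock, Duchesnay and Dufumier prove this for SupCon and Soft SupCon when the number of classes $C$ is at most the latent dimension $q$. Here we determine how far that conclusion extends. SupCon collapses in every dimension, as does every weighting whose inter-class weights are at most $e^{-2/\tau}$ times its intra-class weights, and this constant is optimal. For Soft SupCon, the condition $C\le q$ is sharp: for every $q\ge2$ we construct a problem with $q+1$ classes that has no collapsed minimizer. In higher dimension we prove a dichotomy. Either $C$ dimensions are optimal up to $O(1/n)$ on $n$ samples, or the optimum has rank $\Theta(n)$ and dimension $q$ incurs an excess loss of $\Theta(1/q)$. The $y$-Aware loss falls in the second case already for three balanced labels $-1,0,1$ at any temperature $\tau\le0.1$. Its optimal representation is then not a function of the label, and no fixed dimension attains the optimum as $n$ grows.

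## 1 Introduction

Supervised contrastive learning (CL) turns labels into pairwise weights and trains an embedding to reproduce them. SupCon [2] uses the indicator of equal labels. Soft SupCon [1] replaces its zeros by a constant $\varepsilon>0$, and $y$-Aware CL [3] uses a Gaussian kernel on numerical labels.

Vock, Duchesnay and Dufumier [1] analyze these objectives through distance geometry. They prove that SupCon collapses each class to a point when $C\le q$ (Theorem 3.13), and that Soft SupCon does so when, in addition, the temperature is low enough (Corollary 3.9). They also prove that, for $n>2q+4$, the $y$-Aware loss misses its entropic lower bound unless the labels lie on a hypersphere (Theorem 3.11). In each global optimum they identify, the representation is a function of the label. This leaves a question: *is collapse a consequence of label-based weights, or of the additional hypotheses?*

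In this work, we show that the answer depends on the weights. Spreading a class lowers its self-similarity while barely changing its similarity to other classes. When the target geometry cannot be realized, the loss may use this freedom.

Our contributions are the following:

- We give a sufficient condition for collapse in every dimension, with an optimal constant. It removes the hypothesis $C\le q$ from the collapse statement for SupCon.
- We show that for Soft SupCon this hypothesis cannot be relaxed by even one class, in any dimension $q\ge2$.
- We prove that a $C\times C$ convex program decides whether $C$ dimensions are essentially optimal or $\Theta(n)$ are required. In the second case we give matching upper and lower bounds of order $1/q$ on the excess loss.
- We show that the second case occurs for $y$-Aware CL, and compute the optimal within-class variances at wide bandwidth.

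## 2 Related Work

**Collapse theorems.** Graf et al. [4] identified the regular simplex as the optimum of balanced SupCon in sufficiently high dimension. Imbalanced classes are treated in [1, 5, 6]. Awasthi, Dikkala and Kamath [7] proved collapse for a population contrastive loss with latent classes, by replacing a class with one of its members drawn at random. The positive half of Theorem 3.2 adapts their idea to finite samples and soft weights.

**Preventing collapse.** Within-class variation can be enforced by adding a class-conditional or self-supervised term [8, 9]. Such terms distinguish between members of a class, whereas our weights do not. In dimension reduction, Murray and Pickarski [10] prove for a family of pairwise costs that optimal embeddings do not split identical inputs.

**Rank and dimension.** We use the principle that rank-deficient local minimizers of factorized convex problems are global [11, 12]. Our $1/q$ bound rests on the trace inequality behind the Welch bound [13]. The same interference effect appears in toy models of superposition [14].

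Overall, we know of no earlier proof that Soft SupCon or $y$-Aware weights can force identical labels apart, or that a scalar label can force the optimal rank to grow linearly in $n$ at fixed temperature.

## 3 Analysis of Class Collapse

### 3.1 Class-based weights

**Problem setup.** There are $n$ samples in $C\ge2$ classes of sizes $\ell_c\ge2$, and $c(i)$ is the class of sample $i$. A symmetric matrix $(w_{cd})$ with $w_{cd}\ge0$ and $w_{cc}>0$ defines the weights $w_{ij}=w_{c(i)c(j)}$. An embedding $Z$ consists of unit vectors $z_1,\dots,z_n\in\mathbb R^q$. We write $\beta=1/\tau$ and $s_{ij}=\beta\,z_i\cdot z_j$.

**Definition 3.1 ($w$-InfoNCE loss [1]).** For $i\ne j$, let

$$P_{ij}=\frac{w_{ij}}{\sum_{k\ne i}w_{ik}},\qquad Q_{ij}=\frac{e^{s_{ij}}}{\sum_{k\ne i}e^{s_{ik}}},\qquad \mathcal L(Z)=-\frac1n\sum_{i\ne j}P_{ij}\log Q_{ij}.$$

We denote the minimum of $\mathcal L$ in dimension $q$ by $\Lambda(q)$, so that $\Lambda(n)$ is the minimum over all dimensions. An embedding is *collapsed* if $z_i=\mu_{c(i)}$ for some prototypes $\mu_1,\dots,\mu_C$.

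The loss exceeds its entropic lower bound by $\frac1n\sum_i\mathrm{KL}(P_i\|Q_i)$. For positive weights, this gap vanishes exactly when $s_{ij}-\log w_{ij}$ is constant over $i\ne j$ [1, Theorem 3.3].

### 3.2 SupCon: collapse in every dimension

We begin with the positive result (proof in Appendix A).

**Theorem 3.2 (Dimension-free collapse).** *Suppose that every class $c$ satisfies*

$$\frac1{n-\ell_c}\sum_{d\ne c}\ell_d\,w_{cd}\le e^{-2/\tau}\,w_{cc}.\tag{1}$$

*Then, in every dimension, every global minimizer is collapsed. For every $\tau>0$ and $q\ge3$, the statement becomes false if $e^{-2/\tau}$ is replaced by a larger number.*

SupCon satisfies (1) at all temperatures and class sizes. Soft SupCon, with $w_{cc}=1$ and $w_{cd}=\varepsilon$ for $c\neq d$, satisfies it when $\tau\ge2/\log(1/\varepsilon)$.

### 3.3 Soft SupCon: the dimension hypothesis is sharp

At lower temperature, one missing dimension can destroy collapse (proof in Appendix B).

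**Theorem 3.3 (Soft SupCon).** *For every $q\ge2$ there are $\tau>0$, $\varepsilon\in(0,1)$ and an integer $H\ge1$ such that the following holds for all $\ell\ge2$. Consider Soft SupCon with $C=q+1$ classes, three of size $\ell$ and $q-2$ of size $H\ell$.*

1. *In dimension $C$, a collapsed embedding attains the entropic lower bound.*
2. *In dimension $C-1$, no global minimizer is collapsed.*

For $q=2$, the example consists of three balanced classes.

**Remark.** The collapsed solution has inter-class cosine $1+\tau\log\varepsilon$. It exists in $\mathbb R^C$ when $\tau\log(1/\varepsilon)\le C/(C-1)$, and our parameters lie in this range. The fraction is printed inverted in [1, Corollary 3.9]; the boundary cosine $-1/(C-1)$ stated there corresponds to the threshold given here.

### 3.4 A dichotomy for the optimal dimension

We now fix the weights, the temperature and the class proportions $\pi_c=\ell_c/n$, and let $n$ grow.

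**Definition 3.4 (Spread).** Let $p_{cd}=\pi_dw_{cd}/\sum_e\pi_ew_{ce}$. Consider the problem of minimizing

$$J(S)=\sum_c\pi_c\Big(\log\sum_d\pi_de^{S_{cd}}-\sum_dp_{cd}S_{cd}\Big)\tag{2}$$

over $C\times C$ positive semidefinite (PSD) matrices with $S_{cc}\le\beta$. Let $S^*$ be the minimizer with $\max_cS^*_{cc}=\beta$, which exists and is unique (Appendix C). The *spread* of class $c$ is $v_c=1-\tau S^*_{cc}$.

Here $\tau S$ stands for the Gram matrix of the class means, so $v_c$ is a within-class variance.

**Theorem 3.5 (Dichotomy).** *There are constants $a,A>0$, depending only on $w$, $\pi$ and $\tau$, with the following properties. If $v=0$, a collapsed embedding in $\mathbb R^C$ has loss at most $\Lambda(n)+A/n$. If $v\ne0$ and $n\ge A$, then:*

1. *In every dimension $q>C$, no local minimizer is collapsed.*
2. *Every embedding with loss $\Lambda(n)$ has rank at least $\sum_{c:\,v_c>0}(\ell_c-1)$.*
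3. *For $C<q\le n/A$,*
$$\frac aq\le\Lambda(q)-\Lambda(n)\le\frac Aq.$$

The proof is in Appendix C.

### 3.5 Supervised regression: $y$-Aware

Let the classes carry distinct labels $y_c\in\mathbb R^k$, and let $w_{cd}=\exp(-h^2\|y_c-y_d\|^2)$, where $h>0$ is the inverse bandwidth. Let $f_c$ be the residual of the $\pi$-weighted least-squares fit of $\|y_c\|^2$ by an affine function of $y_c$. The labels lie on a hypersphere exactly when $f=0$.

**Theorem 3.6 ($y$-Aware).**

1. *Fix $h$, the class sizes and $q>C$. For all sufficiently small $\tau$, a collapsed local minimizer exists if and only if the labels lie on a hypersphere.*
2. *Fix $\pi$ and any $\tau>0$. As $h\to0$,*
$$v_c=\tau^2h^4\Big(\max_df_d^2-f_c^2+o(1)\Big).$$
3. *For the labels $-1,0,1$ in equal proportions and $h=1$, one has $v\ne0$ at every $\tau\le1/10$.*

The proof is in Appendix D. The temperature threshold in part 1 may depend on $n$. Parts 2 and 3 do not involve $n$, so Theorem 3.5 applies to them.

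**Corollary 3.7 (Almost full rank).** *Take $C\ge5$ distinct scalar labels in equal proportions, and any $\tau>0$. For every sufficiently small $h$ and all sufficiently large $n$, attaining $\Lambda(n)$ requires dimension at least $(1-4/C)n-C$.*

Indeed, $f_c$ is a monic quadratic in $y_c$, so at most four labels maximize $f_c^2$.

**Practical implications.** The geometric mismatch in $y$-Aware CL does more than leave a gap above the entropic bound. It can reward the embedding for encoding differences between samples that have the same label. Part 3 of Theorem 3.6 covers the kernel of [1] and the temperature $0.1$ used in its $y$-Aware experiment. This gives a further reason to use the consistent Euclidean weighting recommended there.

## 4 Discussion and Open Problems

SupCon collapses regardless of dimension. Soft SupCon can fail to collapse when one dimension is missing, and $y$-Aware CL can fail to collapse in every dimension above $C$.

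**Limitations.** As in the theory of [1], we optimize over free embeddings, and we report no experiments. The parameters in Theorem 3.3 are tuned, and we give no lower bound on the size of the resulting split. The constants in Theorem 3.5 are not uniform in $\tau$.

Two questions remain open. The first is whether imbalanced Soft SupCon always collapses when $q\ge C$ and $C/(C-1)<\tau\log(1/\varepsilon)<2$. The second is whether the $1/q$ law holds for labels with a continuous distribution.

## A Dimension-free collapse

Throughout the appendices, $\varphi(x)=e^x-1-x$. We use that log-sum-exp is convex, and strictly convex in every direction except the constant one. In particular, $\mathcal L$ is a convex function of the Gram matrix $G=(z_i\cdot z_j)$.

**Lemma A.1 (after [11, 12]).** *If $q>C$, every collapsed local minimizer has loss $\Lambda(n)$.*

*Proof.* Choose a unit vector $u$ orthogonal to all $z_i$. For $x\in\mathbb R^n$, replace $z_i$ by $\cos(\alpha x_i)z_i+\sin(\alpha x_i)u$. Then $G_{ij}$ changes by

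$$\alpha^2\big(x_ix_j-\tfrac12(x_i^2+x_j^2)G_{ij}\big)+O(\alpha^4).$$

Let $B$ be the symmetric gradient of $\mathcal L$ at $G$, and put $\lambda_i=\sum_jB_{ij}G_{ij}$. Local minimality gives $B-\mathrm{Diag}(\lambda)\succeq0$. Hence every Gram matrix $G'$ of unit vectors satisfies $\langle B,G'\rangle\ge\sum_i\lambda_i=\langle B,G\rangle$. Convexity completes the proof. ∎

*Proof of Theorem 3.2.* Fix a sample $i$ in class $c$. Let $\bar s_i$ be the mean of $s_{ij}$ over the other members of its class, and let $\rho_c$ be their total mass under $P_i$. Put

$$N_i=\sum_{c(j)\ne c}e^{s_{ij}},\qquad g_i(s)=\log\big((\ell_c-1)e^s+N_i\big)-\rho_cs-\sum_{c(j)\ne c}P_{ij}s_{ij}.$$

By Jensen's inequality, the loss of row $i$ is at least $g_i(\bar s_i)$. For $s<\beta$, condition (1) gives

$$N_ie^{-s}>(n-\ell_c)e^{-2\beta}\ge\sum_{d\ne c}\ell_dw_{cd}/w_{cc},$$

which implies $g_i'(s)<0$. Therefore $n\mathcal L(Z)\ge\sum_ig_i(\beta)$, with strict inequality if $Z$ is not collapsed.

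Now choose one sample from each class, uniformly and independently, and move the whole class to its position. Condition on $i$ being chosen from class $c$. The inter-class exponential sum of a row of this class has expectation $N_i$, and its inter-class linear term has expectation $\sum_{c(j)\ne c}P_{ij}s_{ij}$. By concavity of the logarithm, the expected loss of that row is at most $g_i(\beta)$.

Some collapsed embedding thus has loss at most $\frac1n\sum_ig_i(\beta)$. This proves the first claim.

For optimality of the constant, take $C=2$, $w_{12}=1$, $w_{22}=e^{2\beta}$ and $w_{11}=e^{D}$, with $D\in(0,2\beta)$ arbitrarily close to $2\beta$. Suppose the similarities equal $\sigma_1$ and $\sigma_2$ within the two classes and $\sigma$ between them. Then the loss is $\psi_1(\sigma_1-\sigma)+\psi_2(\sigma_2-\sigma)$, where $\psi_1$ and $\psi_2$ are strictly convex with minima at $D$ and $2\beta$.

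The best collapsed embedding therefore has $D<\beta-\sigma<2\beta$, so its prototypes are linearly independent. Decreasing $\sigma_1$ slightly lowers the loss. It also keeps $G$ PSD: the Gram matrix of the class means stays positive definite, and zero-sum vectors supported on class $c$ have eigenvalue $1-\tau\sigma_c\ge0$. So no collapsed embedding has loss $\Lambda(n)$. By Lemma A.1, none is a minimizer when $q\ge3$. ∎

## B Soft SupCon

**Lemma B.1.** *If $a_1+a_2+a_3\ge0$, then $\sum_k\varphi(a_k)\ge\frac29\sum_ka_k^2$.*

*Proof.* The ratio $\varphi(a)/a^2=\int_0^1(1-s)e^{sa}\,ds$ is increasing and exceeds $1/4$ at $a=-2$. This settles the case where all $a_k\ge-2$.

Otherwise at most two entries are positive, and their sum $T$ exceeds $2$. Let $U$ be the sum of their squares. Their cubes sum to at least $TU/2\ge U$, so $\sum\varphi(a_k)\ge U/2+U/6$. The squares of the negative entries sum to at most $T^2\le2U$, so $\sum a_k^2\le3U$. ∎

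*Proof of Theorem 3.3.* Put $K=q-2$ and $\lambda=7/4$. For a large parameter $b$, define

$$\gamma=-\frac12+\frac{\log(b/\lambda)}b,\qquad t=\frac\gamma{1-K\gamma},\qquad r=\frac{1-t}{1-\gamma}=1-\frac{Kt^2}{1+(K-1)t},$$

$$\beta=\frac br,\qquad \varepsilon=e^{-\beta(1-t)}=\frac b\lambda e^{-3b/2},\qquad H=\lceil e^b\rceil.$$

As $b\to\infty$, $t$ tends to $-1/q$ from above. So there are $C=q+1$ unit vectors in $\mathbb R^C$ with mutual cosine $t=1+\tau\log\varepsilon$. This proves part 1.

Call the three classes of size $\ell$ *light* and the others *heavy*. A quantity is *negligible* if it is $O(e^{-\kappa b})$ for some $\kappa>0$; for instance, $H\varepsilon$ is negligible. All estimates are for fixed $q$ and are uniform in $\ell$.

**Step 1: the loss of a collapsed embedding.** Let $\bar P_{cd}$ and $\bar Q_{cd}$ be the total masses that a row of class $c$ assigns to class $d$. Put $x_{cc}=0$, and $x_{cd}=\beta(\mu_c\cdot\mu_d-t)$ for $c\ne d$. Then $\bar Q_{cd}=\bar P_{cd}e^{x_{cd}-\eta_c}$ for normalizing constants $\eta_c$. The gap to the entropic bound, multiplied by $n$, equals

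$$\sum_{c,d}\ell_c\bar P_{cd}\,\varphi(x_{cd}-\eta_c).\tag{3}$$

Write $\delta=\bar P_{cd}$ for two distinct light classes. For large $b$ we have $\varepsilon/2\le\delta\le2\varepsilon$ and $\bar P_{cc}\ge1/2$. We also have $\ell_c\bar P_{cd}\ge H\ell\varepsilon/2$ whenever $d\ne c$ is heavy.

Suppose that all cosines involving a heavy prototype equal $t$. The heavy prototypes are then linearly independent, and their orthogonal complement is a plane. Each light prototype projects onto this plane with squared norm $r$. If $\theta_{cd}$ is the angle between two such projections, then

$$x_{cd}=b(\cos\theta_{cd}-\gamma).\tag{4}$$

Taking all three angles equal to $2\pi/3$ gives $x_{cd}=x_0:=\log(\lambda/b)$ and $\eta_c=O(\varepsilon)$. For this test embedding, (3) equals $\ell\delta\,(6\varphi(x_0)+\text{negligible})=O(\ell\varepsilon\log b)$.

**Step 2: a collapsed minimizer is nearly equilateral.** Suppose that a global minimizer in $\mathbb R^q$ is collapsed. Every term of (3) is nonnegative, hence $O(\ell\varepsilon\log b)$.

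The diagonal terms show that every $\eta_c$ is negligible. The terms with $d$ heavy then show that $x_{cd}$ is negligible for every pair involving a heavy class. The remaining $x_{cd}$ are $O(\log b)$. The Gram matrix of the heavy prototypes is uniformly positive definite, so the light projections have squared norm $r$, and (4) holds, up to negligible errors.

Let $a_1,a_2,a_3$ be the three values of $b(\cos\theta_{cd}+\frac12)$. They are $O(\log b)$. Comparison with the test embedding gives

$$\frac\lambda b\sum_k(e^{a_k}-1)-\sum_ka_k\le\text{negligible}.\tag{5}$$

Put $\xi_k=a_k/b$ and $\xi=\sum_k\xi_k$. The sum of the three normalized projections has squared norm $2\xi$, so $\xi\ge0$. They are coplanar, so their Gram determinant vanishes, which reads

$$3\xi-\xi^2=\sum_k\xi_k^2-4\xi_1\xi_2\xi_3.$$

Consequently $\sum a_k=(1+o(1))\sum a_k^2/(3b)$. By Lemma B.1 and (5),

$$\Big(\frac{2\lambda}9-\frac13-o(1)\Big)\sum_ka_k^2\le\text{negligible}.$$

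Since $2\lambda/9=7/18>1/3$, all $a_k$ tend to zero. For distinct light classes we conclude that

$$\cos\theta_{cd}\to-\tfrac12,\qquad\bar Q_{cd}=(\lambda+o(1))\,\delta/b.\tag{6}$$

**Step 3: first-order conditions.** Number the light classes $1,2,3$. For $d\ne1$, set

$$F_d=\ell(\bar P_{1d}-\bar Q_{1d})+\ell_d(\bar P_{d1}-\bar Q_{d1}).$$

Stationarity in $\mu_1$ says that $\sum_{d\ne1}F_d\mu_d$ is a multiple of $\mu_1$. The Gram matrix of the prototypes tends to that of the regular simplex, whose kernel is spanned by the all-ones vector. The coefficients of this linear dependency therefore have ratios tending to $1$. By (6), $F_2=(2+o(1))\ell\delta$, so the same holds for every $F_d$. Hence

$$\frac1\ell\sum_{d\ne1}F_d\,\mu_1\cdot\mu_d=-(2+o(1))\delta.\tag{7}$$

For heavy $d$, the second term of $F_d$ is $\ell\delta$ times a negligible quantity, so $\bar P_{1d}-\bar Q_{1d}=(2+o(1))\delta$. For $d=2,3$ this difference is $(1+o(1))\delta$. Rows sum to one, so

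$$\bar Q_{11}-\bar P_{11}=(2+2K+o(1))\delta.\tag{8}$$

**Step 4: splitting lowers the loss.** Let $u$ be a unit vector orthogonal to $\mu_1$ and to the heavy prototypes. By (6), $(u\cdot\mu_d)^2=\frac34r+o(1)$ for $d=2,3$. Move two samples of class 1 to $\cos\alpha\,\mu_1\pm\sin\alpha\,u$. By Taylor's formula, $n\mathcal L$ changes by at most

$$\sum_{i\ne j}(Q_{ij}-P_{ij})\Delta s_{ij}+\frac12\sum_{i\ne j}Q_{ij}(\Delta s_{ij})^2+O(\alpha^3),$$

where the remainder is for fixed $b$ and $\ell$. The terms linear in $\alpha$ cancel between the two samples. The coefficient of $\alpha^2$ is

$$\frac\beta\ell\sum_{d\ne1}F_d\,\mu_1\cdot\mu_d-\frac{2\beta\ell}{\ell-1}(\bar Q_{11}-\bar P_{11})+\beta^2\sum_{d=2,3}(\bar Q_{1d}+\bar Q_{d1})(u\cdot\mu_d)^2.$$

By (6)–(8) and $\beta r=b$, this is at most $\beta\delta(-2-4+3\lambda+o(1))$. It is negative for large $b$, since $3\lambda=21/4$. This contradicts minimality. ∎

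## C The dichotomy

The feasible set of (2) is compact, and $J$ is unchanged by adding a multiple of $\mathbf 1\mathbf 1^\top$. By strict convexity, the difference of two minimizers has constant rows, so by symmetry it is constant. Adding a nonnegative constant preserves the PSD property. Thus $S^*$ exists and is unique, and every minimizer has the form $S^*-t\mathbf 1\mathbf 1^\top$ with $t\ge0$. Write $J^*=J(S^*)$.

*Proof of Theorem 3.5.* Implied constants depend only on $w,\pi,\tau$. Given $Z$, let $m_c$ and $\Sigma_c$ be the mean and covariance of class $c$. The matrix $S_{cd}=\beta\,m_c\cdot m_d$ is feasible for (2). Define

$$\widetilde{\mathcal L}(Z)=\frac1n\sum_i\log\Big(\frac1n\sum_{j=1}^ne^{s_{ij}}\Big)-\sum_{c,d}\pi_cp_{cd}S_{cd}.$$

Including the pairs $j=i$ changes each row by $O(1/n)$. Hence $\mathcal L=\widetilde{\mathcal L}+\log n+O(1/n)$, uniformly in $Z$ and $q$.

**Lower bound.** On $[-\beta,\beta]^n$, softmax weights are at least $e^{-2\beta}/n$. The Hessian of log-sum-exp therefore dominates $e^{-2\beta}$ times the variance under the uniform distribution.

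Expand row $i$ around $(S_{c(i)c(j)})_j$. The linear terms cancel when summed over a class. For $i$ in class $c$, the variance over $j$ of $s_{ij}-S_{c\,c(j)}$ is at least $\pi_c\beta^2z_i^\top\Sigma_cz_i$. The class average of $z_i^\top\Sigma_cz_i$ is at least $\operatorname{tr}\Sigma_c^2\ge(\operatorname{tr}\Sigma_c)^2/q$, and $\beta\operatorname{tr}\Sigma_c=\beta-S_{cc}$. We obtain

$$\widetilde{\mathcal L}(Z)\ge J(S)+\frac{\Psi(S)}q,\qquad\Psi(S):=\frac{e^{-2\beta}}2\sum_c\pi_c^2(\beta-S_{cc})^2.\tag{9}$$

**Upper bound.** Factor $S^*_{cd}=\beta\,m^*_c\cdot m^*_d$ with $m^*_c\in\mathbb R^C$. For $q>C$, let $z_i=(m^*_{c(i)},\sqrt{v_{c(i)}}\,\xi_i)$, where the $\xi_i$ are independent and uniform on the signed basis vectors of $\mathbb R^{q-C}$. For $i\ne j$,

$$\mathbb E\,s_{ij}=S^*_{c(i)c(j)},\qquad\mathbb E\,e^{s_{ij}}\le e^{S^*_{c(i)c(j)}}\Big(1+\frac{e^\beta}{q-C}\Big).$$

Concavity of the logarithm gives

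$$\Lambda(q)\le\log n+J^*+\frac{e^\beta}{q-C}+O(1/n).\tag{10}$$

Taking $q=n$ in (9) and (10) shows that $\Lambda(n)=\log n+J^*+O(1/n)$.

**Conclusion.** A collapsed embedding satisfies $\widetilde{\mathcal L}=J(S)$. If $v=0$, the $m_c^*$ are unit vectors, which proves the first assertion.

Assume $v\ne0$. No minimizer of $J$ has all its diagonal entries equal to $\beta$. By compactness, $a_0:=\min(J-J^*+\Psi)$ is positive, and (9) gives $\widetilde{\mathcal L}\ge J^*+a_0/q$. Together with (10), this proves part 3.

Collapsed embeddings have $\Psi=0$, so their loss is at least $\Lambda(n)+a_0-O(1/n)$. Part 1 follows from Lemma A.1.

For part 2, let $G$ be the Gram matrix of an embedding with loss $\Lambda(n)$. As in [1, Appendix D], strict convexity shows that two optimal Gram matrices differ by a constant off the diagonal. Permuting samples within classes preserves optimality and the sum of the entries, so it fixes $G$. Thus each class has a constant internal cosine $\alpha_c$. The zero-sum vectors supported on it form an $(\ell_c-1)$-dimensional space of eigenvectors with eigenvalue $1-\alpha_c$.

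By (9), $J(S)\le J^*+O(1/n)$, so $S$ approaches the set of minimizers of $J$. For large $n$, $v_c>0$ therefore implies $S_{cc}<\beta$, and hence $\alpha_c<1$. Summing over these classes gives the rank bound. ∎

## D The $y$-Aware loss

The weights are now positive. Put $T_{cd}=\log w_{cd}$ and $\hat p_{cd}=\pi_de^{S_{cd}}/\sum_e\pi_ee^{S_{ce}}$. Then

$$J(S)-J(T)=\sum_c\pi_c\,\mathrm{KL}(p_c\|\hat p_c).\tag{11}$$

### D.1 Low temperature

*Proof of Theorem 3.6, part 1.* For small $\tau$, the $n\times n$ matrix with unit diagonal and off-diagonal entries $\tau\log w_{ij}$ is positive definite. So $\Lambda(n)$ equals the entropic bound.

By Lemma A.1, a collapsed local minimizer must attain this bound. Pairs within a class determine the additive constant, so the bound is attained exactly when

$$\|\mu_c-\mu_d\|^2=2\tau h^2\|y_c-y_d\|^2\quad\text{for all }c,d.$$

The scaled labels are then congruent to points of a sphere, so the labels lie on a hypersphere. Conversely, spherical labels lie on a sphere in their affine hull, which has dimension at most $C-1$. For small $\tau$, centering, scaling and appending a constant coordinate gives such prototypes. ∎

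### D.2 Wide bandwidth

*Proof of part 2.* We may assume that the labels affinely span $\mathbb R^k$. Translate them so that $\|y_c\|^2=\rho+f_c$ for a constant $\rho$. Let $Y$ be the matrix with rows $y_c$, and put $M=\max_cf_c^2$ and $\sigma^2=\sum_c\pi_cf_c^2$. Parametrize $S=T+\beta\mathbf 1\mathbf 1^\top+h^4X$, that is,

$$S=(\beta-2h^2\rho)\mathbf 1\mathbf 1^\top-h^2(f\mathbf 1^\top+\mathbf 1f^\top)+2h^2YY^\top+h^4X.\tag{12}$$

The diagonal constraint becomes $X_{cc}\le0$. Equip matrices with the norm $\|X\|_\pi^2=\sum\pi_c\pi_dX_{cd}^2$, and let $\bar X$ be $X$ with the $\pi$-mean of each row subtracted. Since $p_{cd}\to\pi_d$, the gap (11) equals $\frac12h^8(\|\bar X\|_\pi^2+o(1))$, uniformly for bounded $X$.

For $\tau'>\tau$, take $X=\tau'(ff^\top-M\mathbf 1\mathbf 1^\top)$. Apart from the PSD term $2h^2YY^\top$, (12) is a quadratic form in $(\mathbf 1,f)$ with coefficient matrix

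$$\begin{pmatrix}\beta+O(h^2)&-h^2\\-h^2&\tau'h^4\end{pmatrix}.$$

This is positive definite for small $h$, so $X$ is feasible. Letting $\tau'\downarrow\tau$ shows that the optimal gap is at most $\frac12h^8(\tau^2\sigma^4+o(1))$.

Now let $X$ correspond to $S^*$. Pinsker's inequality gives $\hat p-p=O(h^4)$, so the entries of each row of $X$ differ by $O(1)$. Since $X$ is symmetric and $\max_cX_{cc}=0$, it is bounded. Every limit point $X_0$ as $h\to0$ satisfies $\|\bar X_0\|_\pi\le\tau\sigma^2$.

The vector $x=(\pi_cf_c)_c$ satisfies $\mathbf 1^\top x=0$, $Y^\top x=0$ and $f^\top x=\sigma^2$. Choose $e$ with $\mathbf 1^\top e=1$ and $Y^\top e=0$, and set $x_h=x+\tau h^2\sigma^2e$. By (12),

$$0\le x_h^\top S^*x_h=h^4\big(x^\top Xx-\tau\sigma^4\big)+O(h^6).$$

Thus $\langle\bar X_0,ff^\top\rangle_\pi\ge\tau\sigma^4$. As $\|ff^\top\|_\pi=\sigma^2$, expanding the square gives $\|\bar X_0-\tau ff^\top\|_\pi^2\le0$.

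Symmetry and $\max_c(X_0)_{cc}=0$ now force $X_0=\tau(ff^\top-M\mathbf 1\mathbf 1^\top)$. The claim follows from $v_c=-\tau h^4X_{cc}$. ∎

### D.3 Three labels

*Proof of part 3.* Number the classes $1,2,3$ in the order of their labels, and put $\omega=e^{-1}$. Then

$$p_1=\frac{(1,\omega,\omega^4)}{1+\omega+\omega^4},\qquad p_2=\frac{(\omega,1,\omega)}{1+2\omega}.$$

Suppose that $v=0$. By uniqueness, $S^*$ is invariant under exchanging classes 1 and 3. Write

$$x=\beta-S^*_{12},\qquad x'=\beta-S^*_{13},\qquad g=e^{-x},\qquad\gamma=1-\tau x.$$

Three equally spaced points along an arc of a great circle realize the values $x=1$ and $x'=4-2\tau$. Their three divergences in (11) sum to at most $2p_{13}\varphi(2\tau)<0.00062$. By Pinsker's inequality, the optimum therefore has $|\hat p_{cd}-p_{cd}|<0.018$ for all $c,d$.

It follows that $\hat p_{11}>\hat p_{13}$, so $x'>0$. It also follows that $1/(1+2g)=\hat p_{22}<0.6$. Hence $g>1/3$, $x<1.1$ and $\gamma>0.89$.

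Let $R=\hat p-p$, whose rows sum to zero. Problem (2) is strictly feasible, so its optimality conditions give a vector $\nu\ge0$ with

$$\Omega:=\mathrm{Diag}(\nu)+R+R^\top\succeq0,\qquad\Omega S^*=0.$$

The vector $(1,0,-1)$ is an eigenvector of $S^*$ with eigenvalue $x'>0$. Together with the second row of $S^*$, this shows that $\ker S^*$ is contained in the span of $\zeta=(1,-2\gamma,1)^\top$. So $\Omega=\kappa\zeta\zeta^\top$ with $\kappa\ge0$.

If $\kappa=0$, summing the entries of $\Omega$ gives $\nu=0$, so the gradient of $J$ vanishes. Then (11) is zero and $(x,x')=(1,4)$. This is impossible, because $\zeta^\top S^*\zeta\ge0$ reads $x'\le4x-2\tau x^2$. Thus $\kappa>0$.

The entries of $\Omega$ give $R_{13}=\kappa/2$, $R_{11}\le\kappa/2$ and $R_{12}+R_{21}=-2\gamma\kappa$. Therefore

$$-R_{12}\le\kappa,\qquad-R_{21}\ge(2\gamma-1)\kappa>0.78\,\kappa.\tag{13}$$

On the other hand, $\hat p_{12}=(1-\hat p_{13})\,g/(1+g)$ and $\hat p_{13}>p_{13}$, so

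$$-R_{21}=\frac{\omega-g}{(1+2\omega)(1+2g)},\qquad-R_{12}\ge\frac{\omega-g}{(1+\omega+\omega^4)(1+g)}.$$

By (13), $\omega-g>0$. Using $g>1/3$, we find

$$\frac{-R_{12}}{-R_{21}}\ge\frac{1+2\omega}{1+\omega+\omega^4}\cdot\frac{1+2g}{1+g}>\frac54\cdot\frac54>\frac1{0.78}.$$

This contradicts (13), so $v\ne0$. ∎
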